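# Minimax Estimation of Every Subject with the Multi-VAR LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-VAR LASSO fits vector autoregressions to $K$ subjects at once by splitting each transition matrix into a common and a unique part. Its existing consistency bound assumes that the estimated common part is sparse, and it shows no gain from pooling. We prove that the unmodified estimator divides the cost of the common part by $K$, simultaneously for every subject. The result needs no identifiability, incoherence or signal strength condition, and the sparsity of the estimate becomes a conclusion. It also holds when no single series is long enough to be analyzed alone. With suitable penalties, the largest individual error in each equation matches a minimax lower bound up to a constant, and the required sample size is necessary. The proof compares the fit with one in which a single subject is replaced by an independent copy.

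## Introduction

Studies that follow many people over time often record many variables on few occasions. The multi-VAR method of Fisher, Kim, Fredrickson and Pipiras (2022) was designed for such data. It writes the coefficients of subject $k$ as $\mathbf B_k^*=\boldsymbol\mu^*+\boldsymbol\Delta_k^*$ and puts an $\ell_1$ penalty on each part, as Gross and Tibshirani (2016) and Ollier and Viallon (2017) did in regression. Three questions about its accuracy arise. First, how much does the joint fit gain over separate fits? Second, does it work when each series is too short for a separate fit? Third, is every subject estimated well, or only the average subject? We answer all three.

### The Existing Consistency Bound

Suppose each subject has $q$ coefficients and $N$ usable time points. Fisher et al. (2022) assume that each subject satisfies a deviation condition and a restricted eigenvalue condition with curvature $\alpha_k$. They also assume that the estimate obeys $\|\hat{\boldsymbol\mu}\|_0\le\hat s$. For penalties $\lambda_{2,k}\gtrsim\sqrt{\log q/N}$, their bound is

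$$
\sum_{k=1}^K\|\hat{\mathbf B}_k-\mathbf B_k^*\|_2^2\le\frac{144}{\min_k\alpha_k^2}\sum_{k=1}^K\lambda_{2,k}^2\big(\hat s+\|\mathbf B_k^*\|_0\big).\tag{1}
$$

Here each common path is paid for $K$ times, and each series must be long enough to estimate all of $\mathbf B_k^*$.

### Related Work on Common and Unique Effects

One line of work aggregates separate fits. Kim, Fisher and Pipiras (2025), following Maity, Sun and Banerjee (2022), combine debiased subject-level VAR estimates under an identification condition. They are motivated in part by the apparent inefficiency of the multi-VAR LASSO. In regression, Huang et al. (2023) improve on Xu and Bastani (2021) and obtain task-wise minimax rates, up to logarithms, from a median of least squares fits. Fan, Zhang, Li and Wang (2026) refine separate VAR fits jointly and allow a shared low-rank part. They assume that a majority of subjects agree on each path. All of these guarantees rely on accurate initial fits for individual subjects.

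A second line studies joint estimation in regression. Li and Li (2026) obtain the minimax total error for pairwise fusion with a group penalty, provided each task's sample size exceeds the number of predictors active in any task. Their task-wise bounds require most tasks to have identical coefficients. The fused estimator of He, Sun, Liu and Li (2024) needs each source sample to exceed the shared sparsity. Asiaee, Oymak, Coombes and Banerjee (2018) allow small samples, but they assume isotropic designs, an incoherence condition and known $\ell_1$ norms. Their error bound is governed by the least sparse component. Pal et al. (2022) reach nearly optimal sample sizes by alternating minimization, for Gaussian designs with restricted overlap among the unique supports.

To our knowledge, no earlier result gives optimal error for every subject at the optimal sample size with unrestricted overlap, even in regression.

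### Foundations of the Present Analysis

Our concentration arguments follow Loh and Wainwright (2012) and Basu and Michailidis (2015). The bound on support sizes follows Bickel, Ritov and Tsybakov (2009), and the sparsity-dependent penalties follow Bellec, Lecué and Tsybakov (2018). That the common estimate is a shrunken median was observed by Gross and Tibshirani (2016) and Ollier and Viallon (2017). Like Xu and Bastani (2021) and Huang et al. (2023), we set aside the paths on which many subjects differ. On those paths we keep the estimated common effect in the comparison point, as Fisher et al. (2022) do on all paths. Replacing one unit by an independent copy is a standard device in the study of stability (Bousquet & Elisseeff, 2002).

We add two ingredients. The first is a curvature bound that holds, in each common direction, for most subjects. It requires only the pooled sample to be large relative to the common part. The second shows that replacing one subject moves the common estimate by a sparse vector plus a very small one. Together they yield a bound for each individual.

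## Estimating Multiple-Subject Vector Autoregressive Models

For $k=1,\dots,K$ we observe, at times $t=1,\dots,T$, a stable and stationary $d$-dimensional series

$$
\mathbf X_t^{(k)}=\boldsymbol\Phi_1^{(k)}\mathbf X_{t-1}^{(k)}+\dots+\boldsymbol\Phi_p^{(k)}\mathbf X_{t-p}^{(k)}+\boldsymbol\Sigma_k^{1/2}\boldsymbol\xi_t^{(k)}.
$$

Set $N=T-p$, $D=pd$ and $q=pd^2$.

**Assumption A.** The entries of the $\boldsymbol\xi_t^{(k)}$ are independent across subjects, times and coordinates. They have mean zero, variance one and sub-Gaussian norm at most $\kappa$. The spectral densities satisfy $mI\preceq2\pi f_k(\omega)\preceq MI$ for all $k$ and $\omega$, where $m>0$.

These are the usual spectral bounds for sparse VAR models. Covariances may differ across subjects. Throughout, constants depend only on $(m,M,\kappa,p)$, and $\|\cdot\|$ is the Euclidean norm. The vector $x_S$ equals $x$ on $S$ and zero elsewhere.

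### The multi-VAR Estimator

We use a common penalty $\lambda_{2,k}=\lambda_2$ and write

$$\lambda=\lambda_2,\qquad\nu=\lambda_1/K.$$

The multi-VAR criterion separates over the $d$ equations, so we fix one of them. In regression form it reads $y_k=\mathcal X_k\beta_k+e_k$, where $\mathcal X_k$ is the $N\times D$ matrix of lagged values. With $\ell_k(b)=N^{-1}\|y_k-\mathcal X_kb\|^2$, the estimate $(\hat\mu,\hat\beta_1,\dots,\hat\beta_K)$ is any minimizer of

$$
F(x,b_1,\dots,b_K)=\sum_{k=1}^K\big\{\ell_k(b_k)+\lambda\|b_k-x\|_1\big\}+K\nu\|x\|_1.\tag{2}
$$

Put $\hat\Delta_k=\hat\beta_k-\hat\mu$. The bold symbols $\mathbf B_k,\boldsymbol\mu,\boldsymbol\Delta_k$ stack all $d$ equations.

### Selection of the Penalty Parameters

Fix $\delta\in(0,1)$ and let $L=\log(eK/\delta)$. Define $H(\tau)=\log(eD/\tau)+L/\tau$ for $1\le\tau\le D$, and $H(0)=H(1)$. For some integers $\tau,\tau_0\in\{0,\dots,D\}$ and a constant $A$, we require

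$$
\frac{AH(\tau)}N\le\lambda^2\le1,\qquad\frac{AH(\tau_0)}{NK}\le\nu^2\le\frac{\lambda^2}4.\tag{3}
$$

The choice $\tau=\tau_0=0$ uses no knowledge of sparsity. Positive values allow smaller penalties and give the sharp logarithmic factors.

## Performance Guarantees

### Error Bounds for Each Subject

Take any fixed $\mu\in\mathbb R^D$ and put $\Delta_k=\beta_k-\mu$. We measure sparsity by

$$
s_0=\sum_j\min\{1,|\mu_j|/\nu\},\qquad s_k=\sum_j\min\{1,|\Delta_{kj}|/\lambda\},\qquad\bar s=\frac1K\sum_{k=1}^Ks_k.
$$

Thus $s_0\le\|\mu\|_0$ and $s_k\le\min\{\|\Delta_k\|_0,\|\Delta_k\|_1/\lambda\}$, so many small individual differences are allowed. Define

$$
r^2=\nu^2(s_0+\tau_0)+\lambda^2(\bar s+\tau),\qquad r_k^2=r^2+\lambda^2s_k.
$$

Let $V_k=\{j:|\Delta_{kj}|>\lambda\}$, and let $J$ be the set of coordinates lying in more than $K/16$ of the $V_k$. Since $|V_k|\le s_k$, we have $|J|\le16\bar s$.

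**Theorem 1.** *There are constants $A,C,c_0>0$ with the following property. Suppose that Assumption A and (3) hold and that $r\le c_0$. Then, with probability at least $1-\delta$, every minimizer of (2) satisfies the following for all $k$.*

*(a) $\|\hat\beta_k-\beta_k\|^2\le C\min\{r_k^2,1\}$.*

*(b) $\|\hat\mu\|_0\le Cr^2/\nu^2$. If $r_k\le c_0$, then also $\|\hat\Delta_k\|_0\le Cr_k^2/\lambda^2$.*

*(c) $\|(\hat\mu-\mu)_{J^c}\|\le Cr$.*

The estimator does not involve $\mu$, so the theorem may be applied to the most favorable decomposition. Other subjects affect the bound for subject $k$ only through the average $\bar s$. All proofs are in the Appendix.

For comparison with (1), we state the consequence for the full transition matrices.

**Corollary 1.** *Under Assumption A, let $\Lambda=\log(e^2Kq/\delta)$, $\lambda_2=2\sqrt{A\Lambda/N}$ and $\lambda_1=\sqrt K\lambda_2/2$. Fix any decomposition $\mathbf B_k^*=\boldsymbol\mu^*+\boldsymbol\Delta_k^*$. Suppose its $K+1$ parts together have at most $n$ nonzero entries in each equation, and that $NK\ge C(n+K)\Lambda$ for a sufficiently large constant $C$. Then, with probability at least $1-\delta$, for all $k$,*

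$$
\|\hat{\mathbf B}_k-\mathbf B_k^*\|^2\le\frac{C\Lambda}N\Big(\frac{\|\boldsymbol\mu^*\|_0}K+\|\boldsymbol\Delta_k^*\|_0+\frac1K\sum_{l=1}^K\|\boldsymbol\Delta_l^*\|_0\Big).
$$

*On the same event, with $s^*=\|\boldsymbol\mu^*\|_0+\sum_k\|\boldsymbol\Delta_k^*\|_0$,*

$$
\sum_{k=1}^K\|\hat{\mathbf B}_k-\mathbf B_k^*\|^2\le\frac{2Cs^*\Lambda}N,\qquad\|\hat{\boldsymbol\mu}\|_0\le Cs^*.
$$

Each common path is now counted once, both in the error and in the sample size. Even the choice $\boldsymbol\mu^*=0$ gives a bound of the form (1) with the term $\hat s$ and its accompanying assumption removed.

Fisher et al. (2022) also ask whether the two estimated parts converge to some set of decompositions. Let $\mathcal M$ be the set of minimizers of $x\mapsto\lambda_1\|x\|_1+\lambda_2\sum_k\|\beta_k-x\|_1$.

**Corollary 2.** *On the event of Theorem 1, there is $\mu^\dagger\in\mathcal M$ such that $\|\hat\mu-\mu^\dagger\|_\infty$ and $\max_k\|\hat\Delta_k-(\beta_k-\mu^\dagger)\|_\infty$ are at most $C\max_kr_k$.*

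### Minimax Optimality

Let $d\ge2$, $m\le4/9$ and $M\ge4$, and let $\kappa$ be large enough to admit Gaussian innovations. For integers $1\le n_0,n_1\le D$, let $\mathcal P(n_0,n_1)$ consist of the models satisfying Assumption A in which the fixed equation has a decomposition with $\|\mu\|_0\le n_0$ and $\max_k\|\Delta_k\|_0\le n_1$. Put

$$
\psi=\frac{n_0\log(eD/n_0)}{NK}+\frac{n_1\log(eD/n_1)}N.
$$

**Theorem 2.** *There are constants $c,C>0$ such that the following hold.*

*(a) Take $\tau=n_1$, $\tau_0=\max\{n_0,n_1\}$, $\lambda^2=4AH(\tau)/N$ and $\nu^2=AH(\tau_0)/(NK)$. If $\psi+L/N\le c$, then under every model in $\mathcal P(n_0,n_1)$, with probability at least $1-\delta$,*

$$\max_k\|\hat\beta_k-\beta_k\|^2\le C\Big(\psi+\frac{\log(eK/\delta)}N\Big).$$

*(b) Every estimator $(\check\beta_1,\dots,\check\beta_K)$ satisfies*

$$
\sup_{\mathcal P(n_0,n_1)}\mathbb P\Big(\max_k\|\check\beta_k-\beta_k\|^2\ge c\min\Big\{1,\psi+\frac{\log K}N\Big\}\Big)\ge\frac17.
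$$

*The same holds for the average error $K^{-1}\sum_k\|\check\beta_k-\beta_k\|^2$, with threshold $c\min\{1,\psi\}$.*

Uniformly consistent estimation of all subjects is therefore possible if and only if $\psi+N^{-1}\log K\to0$. Whenever it is possible, the multi-VAR LASSO attains the optimal rate. The Appendix also shows that the term $\bar s$ cannot be deleted from Theorem 1 for any estimator.

## An Illustrative Example

Let $p=1$ and $K=d$, with standard Gaussian innovations. Take $\boldsymbol\Phi_1^{(k)}=(O+P_k)/4$, where $O$ is a dense orthogonal matrix and the $P_k$ are arbitrary permutation matrices. Assumption A holds with $m=4/9$ and $M=4$, and each equation has $n_0=d$ and $n_1=1$.

Apply Theorem 2(a) to each equation with $\delta=d^{-2}$. Once $N\ge C\log d$, every row of every subject is estimated with squared error at most $C\log d/N$, with probability at least $1-1/d$.

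By contrast, the right side of (1) is at least of order $d\log d/N$ per row and subject. Theorem 2(b) with $K=1$ shows that a single series needs $N/d\to\infty$ for uniform consistency over dense rows. Half of the subjects may also share one permutation and the other half another, in which case the majority condition of Fan et al. (2026) fails.

## Discussion

The multi-VAR LASSO needs no preliminary fit, debiasing or thresholding to estimate individual dynamics at the optimal rate. Each series pays for the unique paths, and the pooled sample pays for the common ones. The proof of Theorem 1 uses the VAR structure only through (4) and (6) below, the independence of subjects and the centering of the scores. It therefore also covers multitask regression with Gaussian noise, well-conditioned Gaussian designs and bounded coefficient norms.

Some limitations remain. The optimality claims concern the individual coefficients in each equation. We do not claim the pooled rate for $\hat\mu$, which Kim et al. (2025) and Fan et al. (2026) obtain for other estimators under identification conditions. When all unique paths lie on a few predictors, the bound of Li and Li (2026) can have a smaller logarithmic factor. Finally, our constants are not optimized, and penalties chosen by cross-validation are not covered.

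## Appendix

We first establish restricted eigenvalue and deviation conditions. We then prove consistency on average, bound the supports, and pass to individual subjects. The lower bounds come last.

**Preliminaries.** Write $\operatorname{avg}$ for the mean over $k=1,\dots,K$. The constant $c_0\le1$ is decreased finitely many times in the proof of Theorem 1, and no other constant there depends on it. Define

$$
\widehat\Gamma_k=\mathcal X_k'\mathcal X_k/N,\quad\Gamma_k=\mathbb E\widehat\Gamma_k,\quad R_k=\widehat\Gamma_k-\Gamma_k,\quad g_k=\mathcal X_k'e_k/N,\quad\bar g=\operatorname{avg}g_k,
$$

$$
|x|_k^2=x'\widehat\Gamma_kx,\qquad\|x\|_{(\gamma)}=\|x\|+\gamma\|x\|_1.
$$

Then $\mathbb Eg_k=0$ and $\ell_k(\beta_k+v)=\ell_k(\beta_k)-2g_k'v+|v|_k^2$.

By the spectral bounds, any finite stretch of a series has covariance matrix between $mI$ and $MI$. Hence

$$
mI\preceq\Gamma_k\preceq MI,\quad\operatorname{Cov}(\mathcal X_kx)\preceq pM\|x\|^2I,\quad\operatorname{Cov}(e_k)\preceq MI,\quad\|\beta_k\|^2\le M/m.\tag{4}
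$$

The last two bounds hold because $\beta_k'\Gamma_k\beta_k$ and the innovation variance add up to the variance of the response.

We also have

$$
\|(\Delta_k)_{V_k^c}\|^2\le\lambda\|(\Delta_k)_{V_k^c}\|_1\le\lambda^2s_k,\qquad\|\mu_{J^c}\|+\|(\Delta_k)_{J^c}\|\le C.\tag{5}
$$

The first part is immediate. For the second, fix $j\notin J$ and average $\mu_j^2\le2\beta_{kj}^2+2\Delta_{kj}^2$ over the at least $15K/16$ subjects with $j\notin V_k$. Summing over $j$ gives $\|\mu_{J^c}\|^2\le3(M/m+r^2)$.

**Restricted eigenvalue and deviation conditions.** Fix $\epsilon=10^{-6}\min\{1,m\}$. Call a sample *regular* if the following hold for all $k$ and all $u,w\in\mathbb R^D$.

- (E1) $|w'R_kw|\le\epsilon\|w\|_{(\lambda)}^2$.
- (E2) $\operatorname{avg}|u'R_ku|\le\epsilon\|u\|_{(\nu)}^2$ and $\operatorname{avg}\sup_{\|y\|_{(\lambda)}\le1}|u'R_ky|\le\epsilon\|u\|_{(\nu)}$.
- (E3) $|g_k'w|\le\frac\lambda4(\|w\|_1+\sqrt\tau\|w\|)$.
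- (E4) $\max\{|\bar g'u|,K^{-1/2}|g_k'u|\}\le\frac\nu4(\|u\|_1+\sqrt{\tau_0}\|u\|)$.
- (E5) $\ell_k(\mu_{J^c})\le C$.

**Lemma 1.** *If $A$ is large enough, the sample is regular with probability at least $1-\delta/(8K)$. For fixed $x$ and $k$, the bound $|x|_k^2\le(M+1)\|x\|^2$ also holds with at least this probability.*

*Proof.* Let $\xi$ have independent centered entries of sub-Gaussian norm at most $\kappa$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for any matrix $\Psi$,

$$\mathbb P(|\xi'\Psi\xi-\mathbb E\xi'\Psi\xi|>z)\le2\exp\{-c\min(z^2/\|\Psi\|_F^2,\ z/\|\Psi\|_{\rm op})\}.$$

Let $Y_1,Y_2\in\mathbb R^n$ be linear in the innovations, with covariances at most $CI$. The matrix of the quadratic form $Y_1'Y_2$ has rank at most $n$ and norm at most $C$. Truncating the moving average expansion and passing to the limit gives

$$
\mathbb P(|Y_1'Y_2-\mathbb EY_1'Y_2|>nz)\le2e^{-cn\min(z,z^2)}.\tag{6}
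$$

By (4), this applies to one subject with $n=N$. By independence, it applies to the stacked subjects with $n=NK$.

Let $U_n$ be the set of $n$-sparse unit vectors. Taking a $1/2$-net on each support gives $\mathcal N_n\subset U_n$ with

$$\log|\mathcal N_n|\le3n\log(eD/n),\qquad U_n\subset2\operatorname{conv}\mathcal N_n.$$

Sorting the entries of $x$ by magnitude and cutting them into blocks of size $n$ shows that

$$
x\in(\|x\|+\|x\|_1/\sqrt n)\operatorname{conv}U_n.\tag{7}
$$

So the unit ball of $\|\cdot\|_{(\gamma)}$ lies in $2\operatorname{conv}\mathcal N_{n_\gamma}$, where $n_\gamma=\min\{D,\lceil\gamma^{-2}\rceil\}$. Since $r\le1$ and $\lambda\le1$, we have $\max\{\tau,1\}\le n_\lambda\le2\lambda^{-2}$, and likewise for $(\tau_0,\nu)$. Thus (3) gives

$$
\log|\mathcal N_{n_\lambda}|\le6N/A,\qquad\log|\mathcal N_{n_\nu}|\le6NK/A,\qquad1\le L\le N/A.
$$

For (E1), apply (6) with $z=\epsilon/4$ to $x'R_ky$ for all $x,y\in\mathcal N_{n_\lambda}$. For (E2), apply it with $n=NK$ and the same $z$ to

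$$
\operatorname{avg}\sigma_kx'R_ky\quad(x,y\in\mathcal N_{n_\nu},\ \sigma_k=\pm1),\qquad\operatorname{avg}x'R_ky_k\quad(x\in\mathcal N_{n_\nu},\ y_k\in\mathcal N_{n_\lambda}).
$$

Each of these two families has at most $e^{13NK/A}$ members. Bilinearity extends the bounds to the unit balls at the cost of a factor of 4. For large $A$, the total failure probability is at most $CKe^{-cN}$.

By (4)–(6), the same failure bound applies to (E5), to the claim about a fixed $x$, and to the event $\Omega=\{\max_k\|e_k\|^2\le(M+1)N\}$.

Next, for every unit vector $x$ and every $z>0$,

$$
\mathbb P(|g_k'x|>z,\ \Omega)\le2e^{-cNz^2},\qquad\mathbb P(|\bar g'x|>z,\ \Omega)\le2e^{-cNKz^2}.
$$

For $z\le2(M+1)$ this follows from (6). For larger $z$, the first event and Cauchy–Schwarz force $x'R_kx>z^2/(2M+2)$, and (6) applies again. The pooled case is identical.

If $\tau\ge1$, a union bound over $\mathcal N_\tau$ with $z=\lambda\sqrt\tau/8$, followed by (7), gives (E3). If $\tau=0$, use the coordinate vectors and $z=\lambda/4$. The same argument with $(\nu,\tau_0)$ gives (E4), where $z$ is multiplied by $\sqrt K$ for $g_k$. By (3), all the failure probabilities add up to at most $CKe^{-cAL}$. This is below $\delta/(8K)$ for large $A$. ∎

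On a regular sample, (4), (E1) and (E2) give, for a constant $C_1\ge1$,

$$
|w|_k\le C\|w\|_{(\lambda)},\qquad\|w\|\le C_1(|w|_k+\lambda\|w\|_1),\qquad\operatorname{avg}|u|_k^2\le C\|u\|_{(\nu)}^2.\tag{8}
$$

A short series may have no curvature in a given common direction. The next lemma shows that, in each direction, only a few subjects are affected.

**Lemma 2.** *Let the sample be regular and let $\nu\|u\|_1\le\|u\|$. There is a set $I(u)$ of at least $15K/16$ subjects such that, for $k\in I(u)$ and every $w$ with $\lambda\|w\|_1\le\|u\|+\|w\|$,*

$$\|u+w\|^2\le\frac2m|u+w|_k^2+\frac1{64}\|u\|^2.$$

*Proof.* For each of the two averages in (E2), discard the subjects whose term exceeds 32 times the stated bound. At most $K/16$ are discarded in total. For the others, (E1) gives

$$|(u+w)'R_k(u+w)|\le32\epsilon(\|u\|_{(\nu)}+\|w\|_{(\lambda)})^2.$$

The hypotheses imply $\|u\|_{(\nu)}+\|w\|_{(\lambda)}\le5\|u\|+2\|u+w\|$. Therefore $(m-256\epsilon)\|u+w\|^2\le|u+w|_k^2+1600\epsilon\|u\|^2$, and the choice of $\epsilon$ finishes the proof. ∎

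**Lemma 3.** *Let the sample be regular, and let $\tilde\Delta$ agree with $\Delta_k$ outside $J$. For all $u$ and $w$,*

$$
2g_k'w+\lambda(\|\tilde\Delta\|_1-\|\tilde\Delta+w\|_1)\le\tfrac12|u+w|_k^2-\tfrac\lambda4\|w\|_1+Cr_k(r_k+|u|_k).
$$

*Proof.* Let $\eta=1/(60C_1)$ and take $c_0\le\eta$. Set $S=J\cup V_k$ if $\lambda^2s_k\le\eta^2$, and $S=J$ otherwise. In the second case, (5) gives

$$\lambda\|(\Delta_k)_{V_k\setminus J}\|_1\le C\lambda\sqrt{s_k}\le C\lambda^2s_k/\eta.$$

So $\lambda\|\tilde\Delta_{S^c}\|_1\le Cr_k^2$ in both cases. Put $\rho=\lambda\sqrt{|S|+\tau}$. Then $\rho^2\le16r^2+\min\{\lambda^2s_k,\eta^2\}$, and hence $\rho\le\min\{4r_k,5\eta\}$.

The triangle inequality gives

$$
\|\tilde\Delta\|_1-\|\tilde\Delta+w\|_1\le2\|w_S\|_1-\|w\|_1+2\|\tilde\Delta_{S^c}\|_1.\tag{9}
$$

With (E3), the left side of the lemma is thus at most $-\frac\lambda2\|w\|_1+3\rho\|w\|+Cr_k^2$. By (8),

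$$3\rho\|w\|\le12C_1r_k(|u+w|_k+|u|_k)+\tfrac\lambda4\|w\|_1.$$

Finally, $12C_1r_k|u+w|_k\le\frac12|u+w|_k^2+Cr_k^2$. ∎

**Consistency on average.** Given a minimizer, let $\tilde\mu$ equal $\hat\mu$ on $J$ and $\mu$ outside $J$. Define

$$
u=\hat\mu-\tilde\mu=(\hat\mu-\mu)_{J^c},\qquad\tilde\Delta_k=\beta_k-\tilde\mu,\qquad w_k=\hat\Delta_k-\tilde\Delta_k,
$$

$$
v_k=\hat\beta_k-\beta_k=u+w_k,\qquad Q=\operatorname{avg}(|v_k|_k^2+\lambda\|w_k\|_1)+\nu\|u\|_1.
$$

**Lemma 4.** *On a regular sample, $\|u\|\le Cr$ and $Q\le Cr^2$.*

*Proof.* Compare the minimizer with $(\tilde\mu,\beta_1,\dots,\beta_K)$. Since $u_J=0$, this gives

$$
\operatorname{avg}|v_k|_k^2\le2\bar g'u+\nu(\|\mu\|_1-\|\mu+u\|_1)+\operatorname{avg}\big\{2g_k'w_k+\lambda(\|\tilde\Delta_k\|_1-\|\tilde\Delta_k+w_k\|_1)\big\}.
$$

Use (E4) and the analogue of (9) with $S=\{j:|\mu_j|>\nu\}$. The first two terms on the right then total at most $-\frac\nu2\|u\|_1+3r\|u\|+2r^2$. Bound the last term by Lemma 3. Since $\operatorname{avg}r_k^2\le2r^2$, Cauchy–Schwarz and (8) yield $Q\le Cr(r+\|u\|+\nu\|u\|_1)$. For small $c_0$, therefore,

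$$
Q\le C_2r(r+\|u\|).\tag{10}
$$

We next claim that every set $G$ of at least $7K/8$ subjects satisfies

$$
\|u\|^2\le\frac{32}K\sum_{k\in G}\|v_k\|^2+32r^2.\tag{11}
$$

Fix $j\notin J$ with $u_j>0$, and let $n_+$ count the subjects with $\hat\Delta_{kj}\ge0$. Decreasing $\hat\mu_j$ with the $\hat\beta_k$ held fixed cannot lower $F$. So $K\nu+\lambda(2n_+-K)\ge0$, and $\nu\le\lambda/2$ gives $n_+\ge K/4$. Each of these subjects has $u_j\le v_{kj}+\Delta_{kj}$. At least $K/4-K/8-K/16=K/16$ of them lie in $G$ and have $j\notin V_k$. Hence

$$\frac K{16}u_j^2\le2\sum_{k\in G}v_{kj}^2+2\sum_{k:\,j\notin V_k}\Delta_{kj}^2.$$

The case $u_j<0$ is symmetric. Summing over $j$ and using (5) proves (11).

If $\|u\|\le r$, the lemma follows from (10). Otherwise $Q\le2C_2r\|u\|\le\|u\|/16$ for small $c_0$, so Lemma 2 applies to $u$. Let $G$ consist of the $k\in I(u)$ with $|v_k|_k^2+\lambda\|w_k\|_1\le16Q$. Then $|G|\ge7K/8$. For $k\in G$ we have $\lambda\|w_k\|_1\le\|u\|$, and so $\|v_k\|^2\le32Q/m+\|u\|^2/64$. Substitution in (11) gives

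$$\tfrac12\|u\|^2\le1024Q/m+32r^2\le Cr\|u\|.$$

Thus $\|u\|\le Cr$, and (10) bounds $Q$. ∎

**Sparsity of the solution.** The next lemma replaces the assumption on $\|\hat{\boldsymbol\mu}\|_0$ behind (1).

**Lemma 5.** *On a regular sample, $\nu^2\|\hat\mu\|_0\le Cr^2$. There is also a constant $c_1>0$ such that $\lambda^2\|\hat\Delta_k\|_0\le C(r^2+|v_k|_k^2)$ whenever $|v_k|_k\le c_1$.*

*Proof.* Let $\zeta=\operatorname{sign}(\hat\Delta_k)$ and $n=\|\zeta\|_0$. Optimality in $\Delta_k$ gives $2(g_k-\widehat\Gamma_kv_k)'\zeta=\lambda n$. By (E3) and (8),

$$\lambda n\le\tfrac\lambda2(n+\sqrt{\tau n})+C|v_k|_k(\sqrt n+\lambda n).$$

If $C|v_k|_k\le1/4$, it follows that $\lambda\sqrt n\le2\lambda\sqrt\tau+4C|v_k|_k$.

Now let $\zeta=\operatorname{sign}(\hat\mu)$ and $n=\|\zeta\|_0$. Optimality in the common part, with the $\hat\Delta_k$ held fixed, gives $2\operatorname{avg}(g_k-\widehat\Gamma_kv_k)'\zeta=\nu n$. By (E4), (8) and Lemma 4,

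$$\nu n\le\tfrac\nu2(n+\sqrt{\tau_0n})+Cr(\sqrt n+\nu n).$$

For small $c_0$, this gives $\nu\sqrt n\le Cr$. ∎

**Consistency for each subject.** Fix $k$. Consider two regular samples that differ only in the series of subject $k$, and take a minimizer for each. Mark all quantities from the second sample with $\circ$, and put

$$
h=u-u^\circ=(\hat\mu-\hat\mu^\circ)_{J^c},\qquad Z^2=\sum_{l\ne k}|\hat\beta_l-\hat\beta_l^\circ|_l^2.
$$

**Lemma 6.** *We have $|h|_k\le C(r+Z)$ and $|g_k'h|\le Cr(r+Z)$. The same bounds hold with $|\cdot|_k^\circ$ and $g_k^\circ$.*

*Proof.* Lemmas 4 and 5 give $\|h\|\le Cr$ and $\nu^2\|h\|_0\le Cr^2$. We will split $h=h_0+h_1$, with disjoint supports, so that

$$
\sqrt K\|h_0\|\le C(r+Z),\qquad\lambda^2\|h_1\|_0\le Cr^2.\tag{12}
$$

If $K\le3$, take $h_0=h$. Suppose $K\ge4$, and write $\hat\beta_l-\hat\beta_l^\circ=h+z_l$, where

$$z_l=(\hat\mu-\hat\mu^\circ)_J+\hat\Delta_l-\hat\Delta_l^\circ.$$

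Let $G$ consist of the $l\ne k$ with $|v_l|_l^2+|v_l^\circ|_l^2\le16(Q+Q^\circ)$. Then $|G|\ge K-1-K/16\ge11K/16$. For small $c_0$, Lemmas 4 and 5 and the bound on $|J|$ give $\lambda^2\|z_l\|_0\le Cr^2$ for $l\in G$.

Let $\hat J$ be the set of coordinates at which more than $K/8$ of the vectors $z_l$, $l\in G$, are nonzero. Counting gives $\lambda^2|\hat J|\le Cr^2$. Set $h_1=h_{\hat J}$ and $h_0=h-h_1$. For small $c_0$, the support bounds imply

$$\nu\|h_0\|_1\le\|h_0\|,\qquad\lambda\|h_1+z_l\|_1\le\|h_1+z_l\|\quad(l\in G).$$

The set $G_1=G\cap I(h_0)$ has at least $5K/8$ members. So for each $j\notin\hat J$, at least $K/2$ of them have $z_{lj}=0$. Lemma 2 now yields

$$
\frac K2\|h_0\|^2\le\sum_{l\in G_1}\|h_0+(h_1+z_l)\|^2\le\frac2mZ^2+\frac K{64}\|h_0\|^2.
$$

This proves (12).

By (8), $|h_0|_k\le C\sqrt K\|h_0\|_{(\nu)}\le C(r+Z)$ and $|h_1|_k\le C\|h_1\|_{(\lambda)}\le Cr$. By (E4), (E3) and the support bounds, $|g_k'h_0|\le Cr\sqrt K\|h_0\|$ and $|g_k'h_1|\le Cr\|h_1\|\le Cr^2$. These last steps apply equally to the second sample. ∎

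**Lemma 7.** *Suppose in addition that*

$$
|u^\circ|_k^2\le(M+1)\|u^\circ\|^2,\qquad(|u|_k^\circ)^2\le4M\|u\|^2.\tag{13}
$$

*Then $|v_k|_k\le Cr_k$ and $\|v_k\|\le C\min\{r_k,1\}$.*

*Proof.* By (13) and Lemmas 4 and 6,

$$
|u^\circ|_k+|u|_k^\circ\le Cr,\qquad|u|_k+|u^\circ|_k^\circ\le C(r+Z).\tag{14}
$$

Since the losses are quadratic and the penalties convex, optimality gives

$$
F(x,b_1,\dots,b_K)-\min F\ge\sum_l|b_l-\hat\beta_l|_l^2.\tag{15}
$$

Apply (15) with $x=\hat\mu^\circ$, $b_l=\hat\beta_l^\circ$ for $l\ne k$, and $b_k=\beta_k+u^\circ$. Then $b_k-x=\tilde\Delta_k^\circ$. Make the symmetric choice in $F^\circ$ and add the two inequalities. The common penalty and all terms of subjects $l\ne k$ cancel. After regrouping the penalties of subject $k$, we obtain $2Z^2\le\Pi+\Pi^\circ$, where

$$
\begin{aligned}
\Pi&=\ell_k(\beta_k+u^\circ)-\ell_k(\hat\beta_k)+\lambda(\|\tilde\Delta_k\|_1-\|\hat\Delta_k\|_1)\\
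&=|u^\circ|_k^2-|v_k|_k^2+2g_k'h+2g_k'w_k+\lambda(\|\tilde\Delta_k\|_1-\|\tilde\Delta_k+w_k\|_1),
\end{aligned}
$$

and $\Pi^\circ$ is the same expression with the samples interchanged. Lemmas 3 and 6 and (14) give

$$\Pi\le-\tfrac12|v_k|_k^2-\tfrac\lambda4\|w_k\|_1+Cr_k(r_k+Z),$$

and likewise for $\Pi^\circ$. Hence $Z^2+|v_k|_k^2+\lambda\|w_k\|_1\le Cr_k^2$. By (8) and (14),

$$\|v_k\|\le\|u\|+C_1(|v_k|_k+|u|_k+\lambda\|w_k\|_1)\le C(r_k+r_k^2).$$

It remains to show $\|v_k\|\le C$, which covers the case $r_k>1$. Repeat the exchange with $b_k=\hat\mu^\circ_{J^c}$ in $F$ and $b_k=\hat\mu_{J^c}$ in $F^\circ$. This gives $2Z^2\le\Pi_1+\Pi_1^\circ$, where

$$
\Pi_1=\ell_k(\hat\mu^\circ_{J^c})-\ell_k(\hat\beta_k)+\lambda(\|\hat\mu_J\|_1-\|a-\hat\mu_J\|_1),\qquad a=\hat\beta_k-\hat\mu_{J^c}.
$$

By (E5) and (14), $\ell_k(\hat\mu^\circ_{J^c})\le C$ and $|a|_k\le\ell_k(\hat\beta_k)^{1/2}+C(1+Z)$. For small $c_0$, (8) bounds the penalty term in $\Pi_1$ by

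$$2\lambda\|a_J\|_1-\lambda\|a\|_1\le8r\|a\|-\lambda\|a\|_1\le\tfrac12|a|_k-\tfrac\lambda2\|a\|_1.$$

Thus $\Pi_1\le C(1+Z)-\frac12\ell_k(\hat\beta_k)-\frac\lambda2\|a\|_1$, and likewise for $\Pi_1^\circ$. It follows that $Z$, $\ell_k(\hat\beta_k)$ and $\lambda\|a\|_1$ are bounded by a constant. So is $\|a\|$, by (8). Since $v_k=a+\mu_{J^c}+u-\beta_k$, the claim follows from (4), (5) and Lemma 4. ∎

*Proof of Theorem 1.* For each $k$, form a second sample by replacing series $k$ with an independent copy. Choose its minimizer of least Euclidean norm, which is a measurable choice. The second sample has the same law as the first, and $u^\circ$ is independent of the original series $k$.

Let $\mathcal F_k$ be the event that the second sample is regular and the first inequality in (13) holds. Lemma 1 gives $\mathbb P(\mathcal F_k^c)\le\delta/(4K)$. Now use Markov's inequality and a union bound. With probability at least $1-\delta$, the observed sample is regular and

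$$\mathbb P(\mathcal F_k\mid\text{observed sample})\ge1/2\quad\text{for every }k.$$

Fix such a sample, any of its minimizers, and any $k$. The conditional mean of $(|u|_k^\circ)^2$ is $u'\Gamma_ku\le M\|u\|^2$. So the second inequality in (13) has conditional probability at least $3/4$. Some realization of the copy therefore satisfies all the hypotheses of Lemma 7. The conclusions of that lemma involve only the observed sample, which proves (a). Lemmas 5 and 7 give (b), and Lemma 4 gives (c). ∎

*Proof of Corollary 1.* Apply Theorem 1 to each equation with $\tau=\tau_0=0$ and with $\delta/d$ in place of $\delta$. Then $H(0)=\Lambda$, $\nu^2=\lambda^2/(4K)$ and $r^2\le\lambda^2n/K$. The sample size condition gives (3) and $r\le c_0$. Sum (a) and (b) over the equations, and then sum the error bounds over $k$. ∎

*Proof of Corollary 2.* The coordinate $\hat\mu_j$ is a weighted median of $(0,\hat\beta_{1j},\dots,\hat\beta_{Kj})$, with weights $(\lambda_1,\lambda_2,\dots,\lambda_2)$. The set $\mathcal M$ is the product of the corresponding median intervals for the true coefficients. If every input moves by at most $z$, so do the endpoints of a median interval. Take $z=\max_k\|\hat\beta_k-\beta_k\|$ and use Theorem 1(a). ∎

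**Minimax bounds.**

*Proof of Theorem 2.* For (a), $H$ is nonincreasing, so $\nu^2\le\lambda^2/4$. Moreover,

$$\lambda^2\le r_k^2\le2\nu^2\tau_0+3\lambda^2\tau\le C(\psi+L/N).$$

Theorem 1 therefore applies when $c$ is small.

For (b), we use three standard facts.

- *Birgé's inequality* (Massart, 2007, Corollary 2.18). If $n\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\log n$, then any test among them errs with probability at least $1/(2e+1)>1/7$ under one of them.
- *The Gilbert–Varshamov bound.* Over an alphabet of size $a\ge2$, there are at least $\max\{2,a^{n/4}\}$ words of length $n$ with pairwise Hamming distances at least $n/8$.
- *Its sparse version* (Massart, 2007, Lemma 4.10). If $1\le n\le n'/4$, there are at least $\exp\{cn\log(n'/n)\}$ binary words of length $n'$ and weight $n$ with pairwise Hamming distances at least $n/2$.

For each $1\le n\le D$, we obtain a set $W_n$ of $n$-sparse unit vectors in $\mathbb R^{d-1}$, with pairwise distances at least $1/2$ and $\log|W_n|\ge cn\log(eD/n)$. If $n\le(d-1)/4$, normalize the sparse binary words. Otherwise normalize sign words of length $\min\{n,d-1\}$. Both cases use $D\le2p(d-1)$.

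Label the fixed equation as the first. Let components $2,\dots,d$ of each series be standard Gaussian white noise, and let

$$X_{1,t}^{(k)}=\theta_k'\big(X_{2,t-1}^{(k)},\dots,X_{d,t-1}^{(k)}\big)'+\xi_{1,t}^{(k)},\qquad\|\theta_k\|\le1/2,$$

with standard Gaussian innovations. The transition matrix is nilpotent with norm at most $1/2$, so Assumption A holds. The initial value $X_{1,1}^{(k)}$ is independent of the other observations, and its law depends only on $\|\theta_k\|$. If two configurations have $\|\theta_k\|=\|\tilde\theta_k\|$ for all $k$, their divergence is therefore

$$\frac{T-1}2\sum_k\|\theta_k-\tilde\theta_k\|^2\le\frac{pN}2\sum_k\|\theta_k-\tilde\theta_k\|^2.$$

Consider three families in $\mathcal P(n_0,n_1)$.

1. Set $\theta_k=\rho\omega$ for all $k$, with $\omega\in W_{n_0}$. The divergences are at most $2pNK\rho^2$. Take $\rho^2=c\min\{1,n_0\log(eD/n_0)/(NK)\}$.
2. Set $\theta_k=\rho\omega_k$, where $(\omega_1,\dots,\omega_K)$ runs over a Gilbert–Varshamov code on the alphabet $W_{n_1}$. The divergences are at most $2pNK\rho^2$, and the log cardinality is at least $\frac K4\log|W_{n_1}|$. Take $\rho^2=c\min\{1,n_1\log(eD/n_1)/N\}$.
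3. If $K\ge2$, fix a coordinate vector $\omega$. Give one subject the coefficient $-\rho\omega$ and all others $\rho\omega$. There are $K$ configurations, with divergences at most $4pN\rho^2$. Take $\rho^2=c\min\{1,\log K/N\}$.

For small $c$, Birgé's inequality applies to each family. In the first two, distinct configurations have average squared distance at least $\rho^2/32$. In the third, the largest individual distance is $2\rho$. An estimator whose error is below half the separation identifies the configuration. Choosing the family with the largest $\rho$ proves the bound for the maximum error. Choosing between the first two proves it for the average error. ∎

Finally, take $\theta_1\in\rho W_n$ and $\theta_l=0$ for $l\ge2$. The same argument gives the lower bound $c\min\{1,n\log(eD/n)/N\}$ for subject 1, whatever the value of $K$. Yet the decomposition $\mu=\beta_1$ has $s_0\le n$ and $s_1=0$. Hence no estimator can satisfy Theorem 1(a) with the term $\bar s$ deleted.
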